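# Sharp error bounds for the sequential solution of total variation denoising and reconstruction with interval constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of the sequential solution, in which a total variation (TV) penalized least-squares problem is solved without its interval constraints and then thresholded. Xu and Noo proved this solution exact for denoising with anisotropic TV and uniform intervals. They left isotropic TV and image reconstruction open.

Problem 1 is weighted denoising with a TV built from the $\ell_q$ norm of neighboring differences, $1\le q<\infty$. For arbitrary intervals we give an error bound that vanishes in the case of Xu and Noo. For isotropic TV and uniform intervals the sequential solution is not always exact. However, its error is at most $1/\sqrt8$ times the distance from the data to the constraint set, and its objective value is at most $(6-\sqrt2)/4\approx1.146$ times the minimum.

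Problem 2 is reconstruction with uniform intervals. For a system matrix of full column rank, we find the corresponding factor in terms of $q$ and the condition number $\kappa$ of the normal matrix. For anisotropic TV it equals $(1+\kappa)^2/(4\kappa)$, and for this penalty we also characterize exactness at any rank. All these constants are best possible when the weights, the neighborhoods and, in Problem 2, the system matrix may vary.

**Keywords:** denoising; image reconstruction; isotropic total variation; fused lasso; interval constraints; thresholding; sharp constants

## 1. Introduction

The TV penalty [2] suppresses noise while retaining edges. Its anisotropic form adds up the absolute differences between neighboring pixels. Its isotropic form first combines the differences at each pixel in a Euclidean norm, which reduces the preference for edges aligned with the grid.

Physical quantities such as attenuation coefficients also come with known bounds. These can be built into an iterative solver [3]. It is simpler to run an unconstrained solver and move every offending pixel to the nearest end of its interval. We call the outcome the *sequential solution*.

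Xu and Noo [1] proved that the sequential solution is exact under three hypotheses: the problem is a weighted denoising problem, the TV is anisotropic, and the intervals are uniform, *i.e.*, the same for all pixels. They gave counter-examples for nonuniform intervals and for smoothed TV, and asked what happens for isotropic TV and for generic reconstruction problems. Other work [4–9] gives further conditions for exactness, but to our knowledge it does not determine how large the error can be when those conditions fail.

In this work we replace each of the three hypotheses by an estimate with optimal constants. Theorem 1 bounds the denoising error by two terms, one due to the norm used in the TV and one due to the variation of the intervals. Both vanish in the setting of [1]. For uniform intervals, Theorems 2 and 3 give the worst ratio of objective values, for denoising and for reconstruction with full column rank. Theorem 4 shows that exactness fails for almost every system matrix with at least two rows and two columns. Thus both questions of [1] have negative answers, but for isotropic TV denoising with uniform intervals the objective is never more than 14.7% above its minimum.

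Sec. 2 treats Problem 1, and Sec. 3 adapts the argument to other penalties and data terms. Sec. 4 treats Problem 2. Earlier work and limitations are discussed in Sec. 5, and Sec. 6 concludes. The examples proving optimality of the constants are in the Appendix.

## 2. TV-penalized denoising with general interval constraints

Problem 1 is

$$\min_{x\in B}\Big\{\Theta(x)=\tfrac12\|x-y\|_W^2+R(x)\Big\},\qquad R(x)=\sum_{i=1}^N\Big(\sum_{j\in N_i}\beta_{ij}^q\,|x_i-x_j|^q\Big)^{1/q}. \tag{1}$$

Here $W=\mathrm{diag}(w_i)$ with $w_i>0$, and $\|v\|_W^2=v^TWv$. The neighbor sets $N_i$ are arbitrary, $\beta_{ij}>0$, and $1\le q<\infty$. The case $q=1$ is the anisotropic TV of [1], and $q=2$ is isotropic TV in any dimension. The constraint set is

$$B=\{x\in\mathbb R^N: l_i\le x_i\le u_i\ \ \forall i\},\qquad -\infty\le l_i<u_i\le\infty .$$

Let $P_i(s)=\mathrm{median}\{s,l_i,u_i\}$, and let $P$ apply $P_i$ to pixel $i$. We write $x^*$ for the solution of (1), $\tilde x$ for the minimizer of $\Theta$ over $\mathbb R^N$, and $\hat x=P\tilde x$ for the sequential solution. The variation of the intervals is measured by

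$$V=\sum_i\Big(\sum_{j\in N_i}\beta_{ij}^q\,\delta_{ij}^q\Big)^{1/q},\qquad \delta_{ij}=\max\{|l_i-l_j|,\,|u_i-u_j|\},$$

where equal infinite endpoints have difference zero. Uniform intervals give $V=0$. We assume $V<\infty$.

**Theorem 1.** *In Problem 1,*

$$\|\hat x-x^*\|_W^2\le\frac14\Big(1-\frac1q\Big)\|y-Py\|_W^2+\Big(1+\frac1q\Big)V. \tag{2}$$

*For each $q$, neither constant can be decreased over the class of problems (1). The first cannot be decreased even for the uniform constraint $x\ge0$.*

**Theorem 2.** *If the intervals are uniform, then*

$$\Theta(\hat x)\le\rho_q\,\Theta(x^*),\qquad \rho_q=1+\max_{0\le t\le1}\frac{t-t^q}{2-t^q}. \tag{3}$$

*For each $q$, the factor $\rho_q$ is best possible over this class of problems.*

For $q=1$ and uniform intervals, either statement gives $\hat x=x^*$, which is the theorem of [1]. For $q=2$ the maximum in (3) is attained at $t=2-\sqrt2$. Isotropic TV with uniform intervals therefore satisfies

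$$\|\hat x-x^*\|_W\le\frac{1}{\sqrt8}\,\|y-Py\|_W,\qquad \Theta(\hat x)\le\frac{6-\sqrt2}{4}\,\Theta(x^*). \tag{4}$$

These constants do not depend on the image size or on the strength of the penalty. Only data values outside the interval contribute to $\|y-Py\|_W$.

We begin the proofs with estimates that hold for any finite convex penalty. Optimality of $\tilde x$ means that $p=W(y-\tilde x)$ belongs to $\partial R(\tilde x)$. Define

$$r=\tilde x-\hat x,\qquad \gamma=p^Tr,\qquad \Delta=R(\hat x)-R(\tilde x)+\gamma. \tag{5}$$

Expanding the data term about $\tilde x$ gives, for every $z$,

$$\Theta(z)=\Theta(\tilde x)+\tfrac12\|z-\tilde x\|_W^2+\big[R(z)-R(\tilde x)-p^T(z-\tilde x)\big]. \tag{6}$$

The bracket is non-negative, and it equals $\Delta$ at $z=\hat x$. By the definition of thresholding,

$$r_i(z_i-\hat x_i)\le0\qquad\text{for all } i \text{ and all } z\in B. \tag{7}$$

Hence $\|x^*-\tilde x\|_W^2\ge\|r\|_W^2+\|\hat x-x^*\|_W^2$, and (6) yields

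$$\Theta(x^*)\ge\Theta(\tilde x)+\tfrac12\|r\|_W^2+\tfrac12\|\hat x-x^*\|_W^2=\Theta(\hat x)-\Delta+\tfrac12\|\hat x-x^*\|_W^2. \tag{8}$$

Strong convexity and optimality of $x^*$ give $\Theta(\hat x)\ge\Theta(x^*)+\frac12\|\hat x-x^*\|_W^2$. Together with (8), this shows

$$\|\hat x-x^*\|_W^2\le\Delta,\qquad \Theta(\hat x)-\Theta(x^*)\le\Delta. \tag{9}$$

Next, (7) with $z=Py$ and the inequality $(a-b)b\le a^2/4$ give

$$\gamma=\sum_iw_i(y_i-\hat x_i-r_i)r_i\le\sum_iw_i\big(y_i-P_i(y_i)-r_i\big)r_i\le\tfrac14\|y-Py\|_W^2. \tag{10}$$

It remains to bound $\Delta$. This is the only place where the form of the penalty enters.

**Lemma 1.** *Let $\tilde x\in\mathbb R^N$ and $p\in\partial R(\tilde x)$ be arbitrary. Put $\hat x=P\tilde x$ and $T=R(\tilde x)$, and define $\gamma,\Delta$ by (5). Then*

$$\Delta\le(1-1/q)\,\gamma+(1+1/q)\,V. \tag{11}$$

*If $V=0$, there is $t\in[0,1]$ such that*

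$$\gamma=(1-t^q)\,T,\qquad \Delta\le(t-t^q)\,T. \tag{12}$$

*Proof.* Let $\xi_i$ be the vector with entries $\xi_{ij}=\beta_{ij}(\tilde x_i-\tilde x_j)$, $j\in N_i$, and let $T_i=\|\xi_i\|_q$. By the sum and chain rules for subdifferentials [14, Sec. 23], there are subgradients $n_i$ of $\|\cdot\|_q$ at $\xi_i$ such that

$$p^Tv=\sum_i\sum_{j\in N_i}n_{ij}\beta_{ij}(v_i-v_j)\qquad\text{for all }v.$$

Each $n_i$ has dual norm at most one. If $T_i>0$, then $n_{ij}\xi_{ij}=|\xi_{ij}|^q/T_i^{q-1}$, and this also holds for $q=1$. In particular $p^T\tilde x=T$, so $\Delta=R(\hat x)-p^T\hat x$.

We split the differences of $\hat x$ as $\beta_{ij}(\hat x_i-\hat x_j)=\zeta_{ij}+e_{ij}$, where

$$\zeta_{ij}=\beta_{ij}\big(P_i(\tilde x_i)-P_i(\tilde x_j)\big),\qquad e_{ij}=\beta_{ij}\big(P_i(\tilde x_j)-P_j(\tilde x_j)\big).$$

Since $|P_i-P_j|\le\delta_{ij}$, we have $\sum_i\|e_i\|_q\le V$. So $E=\sum_in_i^Te_i$ satisfies $|E|\le V$.

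Since $P_i$ is nondecreasing and 1-Lipschitz, $\zeta_{ij}=\theta_{ij}\xi_{ij}$ for some $\theta_{ij}\in[0,1]$. Put $\alpha_i=n_i^T\zeta_i$. Using $\theta_{ij}^q\le\theta_{ij}$, we obtain

$$0\le\alpha_i\le T_i,\qquad \|\zeta_i\|_q^q\le T_i^{q-1}\alpha_i. \tag{13}$$

Choose $t\in[0,1]$ with $\sum_i\alpha_i=t^qT$. By (13) and Hölder's inequality, $\sum_i\|\zeta_i\|_q\le tT$. Therefore $R(\hat x)\le tT+V$, while $p^T\hat x=t^qT+E$. It follows that

$$\gamma=(1-t^q)T-E,\qquad \Delta\le(t-t^q)T+V-E.$$

For $V=0$ this is (12). In general, Young's inequality $t\le1-1/q+t^q/q$ can be written as $t-t^q\le(1-1/q)(1-t^q)$. Thus

$$\Delta\le(1-1/q)(\gamma+E)+V-E=(1-1/q)\gamma+V-E/q,$$

and (11) follows. ∎

*Proof of Theorems 1 and 2.* Inequality (2) follows from (9), (10) and (11). For uniform intervals, (8) and (12) give

$$\Theta(x^*)\ge T+\tfrac12\|y-\tilde x\|_W^2+\tfrac12\|r\|_W^2\ge T+\gamma=(2-t^q)T.$$

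Hence $\Delta\le\frac{t-t^q}{2-t^q}\,\Theta(x^*)$, and (3) follows from (9). Examples (i) and (ii) in the Appendix prove optimality in Theorem 1. Example (iii) with $\kappa=1$ proves it in Theorem 2. ∎

## 3. Denoising with other penalties and data terms

In this section all pixels have the same constraint. The argument of Sec. 2 then extends in four directions.

**Fused lasso.** Suppose $0\in[l,u]$, and add $\eta\sum_i|x_i|$ to $R$, with $\eta\ge0$. We treat each new term as a group with one entry, $\xi=\eta\tilde x_i$ and $\zeta=\eta\hat x_i$. Thresholding fixes zero, so again $\zeta=\theta\xi$ with $\theta\in[0,1]$. Lemma 1 is unchanged, and (2) and (3) hold with $V=0$. The case $q=1$ is the second result of [1].

**Smoothed TV.** Let $R=\sum_k\psi_k(\|\xi_k\|_2^2)$ be convex, where each $\xi_k$ is any list of weighted pixel differences. Assume each $\psi_k$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$. This class, familiar from half-quadratic regularization [12], includes the anisotropic and isotropic Huber penalties.

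Let $\xi_k$ and $\zeta_k$ be the lists at $\tilde x$ and $\hat x$. Concavity and $\|\zeta_k\|_2^2\le\xi_k^T\zeta_k$ give

$$R(\hat x)-R(\tilde x)\le\sum_k\psi_k'(\|\xi_k\|_2^2)\,\xi_k^T(\zeta_k-\xi_k)=-\gamma/2.$$

So $\Delta\le\gamma/2$, and the first bound in (4) follows from (9) and (10).

**Multichannel images.** Let $x_i\in\mathbb R^m$ and $q=2$, and read $|\cdot|$ in (1) as the Euclidean norm. Constrain every pixel to the same nonempty closed convex set, and replace thresholding by projection onto that set.

Then (7) holds with inner products. Projections are firmly nonexpansive, so $\|\zeta_i\|_2^2\le\xi_i^T\zeta_i\le\|\xi_i\|_2^2$, which is (13). With $e_{ij}=0$, the proofs use no other property of thresholding. Both bounds in (4) therefore hold.

**Convex data terms.** Replace the data term in (1) by $\sum_if_i(x_i)$, where each $f_i:\mathbb R\to[0,\infty)$ is convex. For any unconstrained minimizer $\tilde x$,

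$$\Theta(\hat x)\le(1+m_q)\inf_B\Theta,\qquad m_q=\max_{0\le t\le1}(t-t^q). \tag{14}$$

To see this, choose $p\in\partial R(\tilde x)$ with $-p_i\in\partial f_i(\tilde x_i)$. The function $L(z)=\sum_if_i(z_i)+p^Tz$ satisfies $L\le\Theta$. It is convex, separable and minimized by $\tilde x$, so $\hat x$ minimizes it over $B$. Thus

$$\inf_B\Theta\ge L(\hat x)\ge L(\tilde x)\ge T.$$

Since $\Theta(\hat x)=L(\hat x)+\Delta$, (12) gives (14). For isotropic TV the factor is $5/4$. Example (iii) shows that (14) is best possible already for weighted $\ell_1$ data terms.

## 4. TV-penalized reconstruction subject to uniform intervals

Problem 2 is

$$\min_{x\in B}\Big\{\Theta(x)=\tfrac12\|Ax-y\|_2^2+R(x)\Big\}, \tag{15}$$

where $R$ is as in (1) and all pixels have the same interval $[l,u]$. Any data weights are absorbed into the $M\times N$ matrix $A$ and into $y$. We put $H=A^TA$ and keep the notation $x^*,\tilde x,\hat x$.

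First suppose that $A$ has full column rank, and that

$$W\preceq H\preceq\kappa W\quad\text{for some positive diagonal matrix }W. \tag{16}$$

Thus $\kappa$ bounds the condition number of $H$ after diagonal scaling, and $\kappa=1$ corresponds to denoising. Let $K=(1+\kappa)^2/(4\kappa)$.

**Theorem 3.** *In Problem 2, under (16), we have $\Theta(\hat x)\le\rho(q,\kappa)\,\Theta(x^*)$, where*

$$\rho(q,\kappa)=1+\sup_{0\le t\le1,\ \tau>0}\ \frac{2(t-t^q)+(1-1/K)\,\tau}{2+(1-t^q)^2/\tau+\tau/K}. \tag{17}$$

*For each $q$ and $\kappa$ this factor is best possible over all such problems. It cannot be lowered by replacing thresholding with other pixelwise maps into $[l,u]$ that do not depend on $y$.*

For $\kappa=1$, optimizing over $\tau$ recovers $\rho_q$. Letting $\tau\to\infty$ gives $\rho\ge K$. Dropping the middle term of the denominator gives $\rho\le\max\{K,1+m_q\}$. Consequently,

$$\rho(1,\kappa)=\frac{(1+\kappa)^2}{4\kappa}\ \text{ for all }\kappa\ge1,\qquad \rho(2,\kappa)=\frac{(1+\kappa)^2}{4\kappa}\ \text{ for }\kappa\ge\frac{3+\sqrt5}{2}.$$

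*Proof.* Now $p=A^T(y-A\tilde x)\in\partial R(\tilde x)$, and (6) holds with $H$ in place of $W$. If $r=0$ there is nothing to prove, so let $h=r^THr>0$. Then

$$\Theta(\hat x)=\Theta(\tilde x)+h/2+\Delta.$$

By (7), $r^TW(\tilde x-x^*)\ge r^TWr$. The Cauchy–Schwarz inequality gives

$$(r^TWr)^2\le\|\tilde x-x^*\|_H^2\;r^TWH^{-1}Wr.$$

Kantorovich's inequality [13, Sec. 7.4] states that $(v^TSv)(v^TS^{-1}v)\le K\|v\|_2^4$ for symmetric $S$ with spectrum in $[1,\kappa]$. We apply it to $S=W^{-1/2}HW^{-1/2}$ and $v=W^{1/2}r$, and obtain $\|\tilde x-x^*\|_H^2\ge h/K$. By (6),

$$\Theta(x^*)\ge\Theta(\tilde x)+h/(2K).$$

Finally, $\gamma=(y-A\tilde x)^TAr$, so $\gamma^2\le h\|y-A\tilde x\|_2^2$ and $\Theta(\tilde x)\ge T+\gamma^2/(2h)$. Combining these estimates with (12),

$$\frac{\Theta(\hat x)}{\Theta(x^*)}\le1+\frac{2(t-t^q)T+(1-1/K)h}{2T+(1-t^q)^2T^2/h+h/K}.$$

If $T>0$, put $\tau=h/T$. If $T=0$, the right side equals $K\le\rho(q,\kappa)$. Both optimality claims are proved in Example (iii). ∎

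Theorem 3 concerns the worst system matrix. We now fix $A$, of any rank, and ask whether there is any error at all. We call the sequential solution *exact* if, for every $y$, thresholding any unconstrained minimizer solves (15).

Let $X$ be the set of all unconstrained minimizers as $y$ varies, and let $\mathbf 1$ be the all-ones image. Put $d=H\mathbf 1$ and $D=\mathrm{diag}(d)$.

**Theorem 4.** *Suppose the uniform interval is not the whole real line. If the sequential solution is exact, then*

$$d\ge0\quad\text{and}\quad Hx=Dx\ \text{ for all }x\in X. \tag{18}$$

*For $q=1$ the converse holds. For every $q$ and all penalty weights, exactness fails in each of the following cases:*

*(a) $A$ has full column rank and $H$ is not diagonal;*

*(b) $A$ has non-negative entries and has two rows that are not proportional but whose supports intersect;*

*(c) $M,N\ge2$ and $A$ lies outside a certain set of Lebesgue measure zero.*

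Case (b) covers any tomographic system in which two rays with non-proportional pixel weights cross a common pixel, however few views are taken.

*Proof.* An image $x$ lies in $X$ if and only if $\partial R(x)$ meets the range of $A^T$. Indeed, if $A^Tg\in\partial R(x)$, then $x$ is a minimizer for $y=Ax+g$. Since $R$ is a seminorm with $R(\mathbf 1)=0$, the set $X$ contains the constant images and is invariant under $x\mapsto\lambda x+c\mathbf 1$ for all real $\lambda,c$.

Let $x$ be an unconstrained minimizer for $y$, and put $p=A^T(y-Ax)\in\partial R(x)$. The image $Px$ solves (15) if and only if

$$p+H(x-Px)\in\partial R(Px)+\mathcal N(Px). \tag{19}$$

Here $\mathcal N(z)$ consists of the vectors whose $i$th entry is non-positive if $z_i=l$, zero if $l<z_i<u$, and non-negative if $z_i=u$.

*Necessity.* Changing signs if needed, assume $l$ is finite. The subgradients of $R$ are uniformly bounded. So exactness and (19) give a constant $C$ such that, for all $x\in X$,

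$$[H(x-Px)]_i\le C\ \text{ if }x_i\le l,\qquad \big|[H(x-Px)]_i\big|\le C\ \text{ if }l<x_i<u.$$

Taking $x=(l-\lambda)\mathbf 1$ and $\lambda\to\infty$ gives $d\ge0$.

Now fix $x\in X$, a pixel $i$ and $c\in(l,u)$. Put $v=x-x_i\mathbf 1$ and $z^\pm=c\mathbf 1\pm\lambda v$. Then $z^\pm\in X$ and $z_i^\pm=c$. As $\lambda\to\infty$, the vector $(z^\pm-Pz^\pm)/\lambda$ tends to $\pm v$ if $u<\infty$, and to $\min\{\pm v,0\}$ if $u=\infty$. Row $i$ of $H$ must annihilate these limits. Since $v=\min\{v,0\}-\min\{-v,0\}$, we get $(Hv)_i=0$ in both cases. This says $(Hx)_i=d_ix_i$.

*Sufficiency for $q=1$.* Thresholding never reverses the order of two pixels, so $\partial R(x)\subseteq\partial R(Px)$, as observed in [1]. Hence $p\in\partial R(Px)$ and $Px\in X$. By (18), $H(x-Px)=D(x-Px)\in\mathcal N(Px)$, which gives (19).

*The three cases.* Assume (18). For any $v$, the seminorm $R$ attains its minimum over $v+\ker A$, as one sees by passing to the quotient by its null space. At a minimizer $x$, some subgradient is orthogonal to $\ker A$, so $x\in X$. Thus

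$$\text{for every }v\text{ there is }x\in X\text{ with }Ax=Av. \tag{20}$$

For this $x$ we have $Hv=Hx=Dx$. So the range of $H$ lies in that of $D$, and by symmetry $H=HD^+D$, where $D^+$ is the pseudoinverse. Then $HD^+Hv=HD^+Dx=Hx=Hv$, that is,

$$HD^+H=H. \tag{21}$$

(a) If $H$ is invertible, (21) gives $H^{-1}=D^+$, so $H$ is diagonal.

(b) For $x\in X$ we have $0=x^T(D-H)x=\frac12\sum_{i,j}H_{ij}(x_i-x_j)^2$. If $A$ is non-negative, $x$ is therefore constant on the support of each row. For rows $a,b$ with intersecting supports, this gives $(b^T\mathbf 1)\,a^Tx=(a^T\mathbf 1)\,b^Tx$. By (20) the same identity holds for every vector, so $a$ and $b$ are proportional.

(c) Each $d_i$ is a nonzero polynomial in the entries of $A$, so $D$ is invertible for almost every $A$. Then (21) says that the polynomial matrix $(\det D)(HD^{-1}H-H)$ vanishes. It suffices to show that this matrix is not identically zero. Under (21), $D^{-1}H$ is idempotent, so its trace equals the rank of $A$. But for a matrix of rank at least two close to the all-ones matrix, that trace is close to one. ∎

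## 5. Discussion

The closest earlier result is that of Xu and Noo [1], whose proof rests on the inclusion $\partial R(\tilde x)\subseteq\partial R(\hat x)$. The same inclusion is Yu's sufficient condition for decomposing a proximal map [4]. Further decomposition results are given in [5, 6], and the level-set theory of TV and submodular penalties offers another route to exactness [7–9]. In our notation the inclusion forces $\Delta=0$. The new ingredients here are Lemma 1, which bounds $\Delta$ when the inclusion fails, and the examples that match it.

The quantity $\Delta$ is a Bregman distance, a standard tool for error estimates in variational regularization [11], and (9) is a duality-gap argument. Since $\Delta$ can be computed from $y$ and $\tilde x$, (9) also certifies the accuracy of an individual denoised image. Chaux, Pesquet and Pustelnik [10] showed by a two-dimensional example that projecting an unconstrained proximal point can fail without separability. Theorems 3 and 4 show how large such a failure can be and which system matrices produce it in the presence of TV.

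Our results have three limitations. First, the extremal examples for uniform intervals use very unequal weights. For constant weights on a square grid, the upper bounds remain valid and exactness still fails (Example (iv)), but we do not claim the constants are optimal there. Second, the factor in Theorem 3 grows like $\kappa/4$, so it is a useful guarantee only for well-conditioned problems. Third, when minimizers are not unique, Theorem 4 concerns all of them and does not address rules that select a particular one.

## 6. Conclusions

We have turned the exactness theorem of [1] into sharp inequalities that also cover isotropic TV, nonuniform intervals in denoising, and reconstruction with full column rank and uniform intervals. For isotropic TV denoising with uniform intervals, the sequential solution can be wrong, but its objective is within a factor $(6-\sqrt2)/4$ of the minimum. For reconstruction it is generically inexact, and no factor independent of the system matrix exists. The best constants for unweighted isotropic TV on a square grid remain unknown to us.

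## Appendix

### Examples

In each example we prescribe $\tilde x$ and a subgradient $p\in\partial R(\tilde x)$, and choose the data so that $\tilde x$ is the unconstrained minimizer. Examples (ii)–(iv) use the constraint $x\ge0$. Examples (ii) and (iii) share the parameters

$$0<t<1,\qquad s=(1-t^q)^{1/q},\qquad a=t^{q-1},\qquad b=s^{q-1},\qquad \varepsilon>0.$$

### Example (i): equality in Theorem 1

Take $R=|x_1-x_2|$, $w=(1,2)$ and $y=(-1,\frac12)$, with the constraints $x_1\ge1$ and $x_2\ge0$. Since $Wy=(-1,1)\in\partial R(0)$, we have $\tilde x=(0,0)$ and $\hat x=(1,0)$.

The constrained solution is $x^*=(1,1)$, because $W(y-x^*)=(1,-1)+(-3,0)$ is a subgradient plus an outward normal. Here $V=1$ and $\|y-Py\|_W^2=4$. Both sides of (2) equal $2$ for every $q$, so neither constant can be decreased.

### Example (ii): the first constant for uniform intervals

For $q=1$ the constant is zero, so let $q>1$. Take

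$$R=\big(|x_2-x_1|^q+|x_3-x_1|^q\big)^{1/q},\qquad \tilde x=(0,t,-s),\qquad p=(b-a,\,a,\,-b).$$

Let $w=(1/\varepsilon,\,(1-a)/t,\,s^{q-2})$ and $y=\tilde x+W^{-1}p=(\varepsilon p_1,\,1/w_2,\,-2s)$. Then $\hat x=(0,t,0)$, and $\|y-Py\|_W^2\to4(1-t^q)$ as $\varepsilon\to0$.

Since $\Theta(x^*)\le\Theta(0)$ stays bounded, $x^*$ stays bounded and $x_1^*\to0$. Every limit point of $(x_2^*,x_3^*)$ therefore minimizes

$$\tfrac{w_2}{2}(x_2-1/w_2)^2+\tfrac{w_3}{2}(x_3+2s)^2+(x_2^q+x_3^q)^{1/q}\qquad\text{over }x_2,x_3\ge0.$$

This function is strictly increasing in $x_3$. At $x_3=0$ it equals $w_2x_2^2/2$ plus a constant. Its minimizer is thus $(0,0)$, and

$$\liminf_{\varepsilon\to0}\frac{\|\hat x-x^*\|_W^2}{\|y-Py\|_W^2}\ge\frac{w_2t^2}{4(1-t^q)}=\frac{t-t^q}{4(1-t^q)}.$$

The right side tends to $\frac14(1-1/q)$ as $t\to1$.

### Example (iii): the factors in Theorems 2 and 3 and in (14)

Fix $\tau>0$ and put $\mu=(\kappa-1)/(\kappa+1)$, so that $1-\mu^2=1/K$. Take

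$$R=\big(|x_2-x_1|^q+|x_3-x_1|^q\big)^{1/q}+a\,|x_4-x_2|+\mu b\,|x_5-x_1|,$$

$$\tilde x=(0,t,-s,t,0),\qquad p=(b-a-\mu b,\ 0,\ -b,\ a,\ \mu b).$$

Choosing the subgradient $+1$ for each of the last two absolute values shows that $p\in\partial R(\tilde x)$. Also $R(\tilde x)=p^T\tilde x=1$. Define

$$H_{11}=H_{44}=1/\varepsilon,\quad H_{22}=\varepsilon,\quad H_{33}=H_{55}=\tau/s^2,\quad H_{35}=H_{53}=-\mu\tau/s^2,$$

with all other entries zero. The block on pixels 3 and 5 has eigenvalue ratio $(1+\mu)/(1-\mu)=\kappa$, so (16) holds.

With $A=H^{1/2}$ and $y=A\tilde x+A^{-1}p$, the unconstrained minimizer is $\tilde x$. As $\varepsilon\to0$,

$$\Theta(\tilde x)=1+\tfrac12p^TH^{-1}p\ \to\ \Theta_0:=1+\frac{(1-t^q)^2}{2\tau}.$$

Identity (6) now reads

$$\Theta(x)=\Theta(\tilde x)+\tfrac12\|x-\tilde x\|_H^2+R(x)-p^Tx. \tag{22}$$

The sequential solution $\hat x=(0,t,0,t,0)$ has $R(\hat x)=t$, $p^T\hat x=t^q$ and $\|\hat x-\tilde x\|_H^2=\tau$. The feasible image $z=(0,0,0,t,\mu s)$ has $R(z)=p^Tz$ and $\|z-\tilde x\|_H^2=\tau/K+\varepsilon t^2$. Therefore

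$$\frac{\Theta(\hat x)}{\Theta(x^*)}\ge\frac{\Theta(\hat x)}{\Theta(z)}\ \to\ \frac{\Theta_0+\tau/2+t-t^q}{\Theta_0+\tau/(2K)}.$$

The supremum over $t$ and $\tau$ is (17). For $\kappa=1$, pixel 5 can be deleted and $H$ is diagonal. We then have a four-pixel instance of Problem 1, which proves that $\rho_q$ is optimal.

Now replace thresholding by arbitrary pixelwise maps into $[0,\infty)$, which may depend on $A$ and $R$ but not on $y$. The data $y=cA\mathbf 1$ with $c\ge0$ give $\tilde x=c\mathbf 1$ and minimum value zero. So any maps that achieve a finite factor must fix every $c\ge0$. For the data above, their output is then $(0,t,c,t,0)$ for some $c\ge0$. By (22), the objective at this point increases with $c$. No such maps improve on thresholding.

Finally, take $\mu=0$ and the data terms $f_i(x_i)=(|p_i|+\varepsilon)|x_i-\tilde x_i|$. Again $\tilde x$ is the unconstrained minimizer. As $\varepsilon\to0$, we have $\Theta(\hat x)\to1+t-t^q$ and $\Theta(z)\to1$. Hence (14) is best possible.

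### Example (iv): unweighted isotropic TV

On a $2\times2$ image with $w_i=1$, forward differences and penalty weight 5 give

$$R=5\Big(\sqrt{(x_2-x_1)^2+(x_3-x_1)^2}+|x_4-x_2|+|x_4-x_3|\Big).$$

At $\tilde x=(0,3,-4,4)$ the gradient is $p=(1,-2,-9,10)$, so $\tilde x$ is the unconstrained minimizer for $y=(1,1,-13,14)$. The sequential solution $(0,3,0,4)$ has objective value 177, whereas the feasible image $(0,1,0,4)$ has value 175.
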